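# On the difficulty of deciding existence of solutions in convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds for deciding whether a convex vector optimization problem has an exact weak Pareto minimizer or, equivalently, whether some weighted sum of its objectives attains its minimum. The problems considered have rational data, linear objectives ordered componentwise, and linear cone constraints satisfying Slater's condition. The question is NP-hard with two objectives, linear inequalities and a single constraint in any fixed nonpolyhedral proper cone, written in appropriate coordinates. With semidefinite constraints and arbitrarily many objectives, it is complete for the existential theory of the reals. For an explicit pair of three dimensional constraint cones, it is decidable with one objective and undecidable with two. We also show that, when nonlinear convex objectives are allowed, the possible sets of weights with attained minimum are exactly the $F_\sigma$ sets.

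**Key words:** Vector optimization, cone constraints, scalarization, existence of solutions, computational complexity, undecidability.

## 1. Introduction

This paper is concerned with the cost of deciding whether a convex vector optimization problem has solutions. Call a cone *proper* if it is closed, convex and pointed, with nonempty interior. For such a cone $K$, write $x\preceq y$ when $y-x\in K$ and $x\prec y$ when $y-x\in\operatorname{int}(K)$. Given Euclidean spaces $U,V_0,\dots,V_p$, proper cones $K_i\subset V_i$ and maps $f:U\to V_0$, $g_i:U\to V_i$, problem (P) is

$$\min f(x)\qquad\text{s.t.}\quad g_i(x)\preceq0\quad(1\le i\le p).$$

Let $F$ be its feasible set. A solution, or *weak Pareto minimizer*, is a point $\bar x\in F$ such that no $x\in F$ satisfies $f(x)\prec f(\bar x)$. *Slater's condition* asks for a point at which $g_i\prec0$ for all $i$. Fix $e_0\in\operatorname{int}(K_0)$ and let
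$$B=\{w\in K_0^*:\langle w,e_0\rangle=1\}$$
be the set of *weights*. We call a weight *suitable* if $\langle w,f(\cdot)\rangle$ attains its minimum on $F$.

Graña Drummond, Iusem and Svaiter [5] gave first order conditions which characterize the solutions of (P) for convex differentiable data under Slater's condition. Their existence criteria, based on recession cones and coercivity, are only sufficient. In their final section they point out that scalarization does not say how a suitable weight is to be found, and they propose to look for methods which treat (P) directly. We show that existence criteria which are both exact and efficient are impossible unless P = NP, and that for some constraint cones no algorithm decides existence. These limits apply to direct methods too.

We work with rational linear problems ordered by $\mathbb R^m_+$ and satisfying Slater's condition. Our main results are the following.

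- Polyhedrality is the exact limit of tractability, unless P = NP. For rational polyhedral constraint cones, existence is decided by linear programming. For every nonpolyhedral proper cone, in appropriate linear coordinates, it is NP-hard with two objectives, linear inequalities and one constraint in that cone. In the hard instances each single rational weight can be tested in polynomial time (Theorem 3).
- If the number of objectives is unrestricted, existence is complete for the existential theory of the reals in the semidefinite case. For the exponential cone it is equivalent to the existential theory of the real exponential field (Theorem 4). The matching upper bounds come from the optimality conditions of [5].
- For two fixed three dimensional cones, existence is decidable with one objective and undecidable with two, even with a fixed number of variables and constraints (Theorem 5).

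In all the hard instances, every objective is bounded below and the dual problem of [5] has solutions.

Earlier work on the choice of weights goes in the positive direction. A sufficient condition for suitability is given in [6], and the convex cone of weights with finite optimal value is studied in [19]. Testing attainment is known to be NP-hard for nonconvex polynomial programs [1]. So is optimizing over the efficient set of a linear vector problem [4], where a side condition is imposed on the solutions from outside. We know of no earlier lower bound showing that mere existence is harder for convex vector problems than for scalar ones.

Several of our devices have precedents. Nonclosed linear images of cones are the subject of [11] and, in the semidefinite case, of [12]. Passing from $k$ parameters to $k+1$ linear objectives follows the pattern of [4] and [8]. Geometrically decreasing weights are used to simulate circuits in [3], and Lemma 1 is related to Hartman's theorem [7] on compositions of differences of convex functions. Packing a search into one real parameter occurs in [13] and [2] for NP-hardness, and in [16] for undecidability. Our contribution is to combine such devices so that a nonconvex condition on the solutions is absorbed into a convex, strictly feasible problem.

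Section 2 collects three preliminary facts, and section 3 describes the possible sets of suitable weights. Section 4 contains the main construction. We apply it to complexity in section 5 and to undecidability in section 6. Section 7 discusses the scope of the results.

We identify $c\in\mathbb R^3$ with the matrix $\begin{pmatrix}c_1&c_2\\c_2&c_3\end{pmatrix}$, so that the positive semidefinite cone $S^2_+$ lies in $\mathbb R^3$. The exponential cone is
$$C_{\exp}=\{c: c_1>0,\ c_1\exp(c_2/c_1)\le c_3\}\cup\{c:c_1=0,\ c_2\le0\le c_3\}.$$
Dual cones in $\mathbb R^d$ refer to the standard inner product. When $K_0=\mathbb R^m_+$ we take $e_0=(1,\dots,1)$.

## 2. Preliminary results

A map $f$ is *$K$-convex* if $\langle z,f(\cdot)\rangle$ is convex for each $z\in K^*$. We use the optimality conditions in the following standard form.

**Proposition 1.** *Assume that $f$ is $K_0$-convex, each $g_i$ is $K_i$-convex, all are differentiable, and Slater's condition holds. The following are equivalent.*

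*i) $x$ solves (P).*

*ii) $x$ minimizes $\langle w,f(\cdot)\rangle$ on $F$ for some $w\in B$.*

*iii) There exist $w\in B$ and $z_1,\dots,z_p$ such that*
$$df(x)^*w+\sum_{i=1}^p dg_i(x)^*z_i=0,\tag{1}$$
$$g_i(x)\preceq0,\qquad z_i\in K_i^*,\qquad\langle z_i,g_i(x)\rangle=0\qquad(1\le i\le p).\tag{2}$$

*Proof.* Assume (i). Theorem 2 of [5] provides $z_0\in K_0\cap K_0^*$ and $z_1,\dots,z_p$ satisfying (2), such that the image of $df(x)+(\sum_i\langle z_i,dg_i(x)\rangle)z_0$ misses $\operatorname{int}(K_0)$. By separation, some $w\in B$ is orthogonal to this image. Replacing $z_i$ by $\langle w,z_0\rangle z_i$ gives (iii).

Under (iii), $x$ minimizes the convex function $\langle w,f\rangle+\sum_i\langle z_i,g_i\rangle$. On $F$ this function is at most $\langle w,f\rangle$, with equality at $x$, so (ii) holds. Finally, (ii) implies (i) because $w$ is positive on $\operatorname{int}(K_0)$. □

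Under these hypotheses, therefore, (P) has solutions if and only if it has a suitable weight. Next we isolate the property of nonpolyhedral cones that we need.

**Definition 1.** *A proper cone $C\subset\mathbb R^d$, $d\ge2$, is* adapted *if*

*(A1) $c_1\ge0$ for all $c\in C$;*

*(A2) if $c\in C$ and $c_1=0$, then $c_2\le0$;*

*(A3) for all $\varepsilon>0$ and $r\in\mathbb R$ there is $c\in C$ with $c_1\le\varepsilon$ and $c_2\ge r$.*

Both $S^2_+$ and $C_{\exp}$ are adapted.

**Proposition 2.** *Every nonpolyhedral proper cone becomes adapted after a linear change of coordinates.*

*Proof.* Mirkil's theorem [11] states that a finite dimensional closed convex cone is polyhedral if all its two dimensional projections are closed. Hence there is a linear map $\pi$ onto a plane, and a point $b\in\operatorname{cl}(\pi(C))\setminus\pi(C)$. The point $b$ is a nonzero boundary point of the convex cone $\pi(C)$. We can thus choose coordinates in the plane so that $b=(0,1)$ and the first coordinate is nonnegative on $\pi(C)$. Take the components of $\pi$ as the first two coordinates of the ambient space. Then (A1) holds, (A2) follows from $b\notin\pi(C)$, and (A3) holds because all positive multiples of $b$ lie in $\operatorname{cl}(\pi(C))$. □

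The last fact is the classical lexicographic separation theorem.

**Proposition 3.** *Let $D$ be a convex cone containing $0$ in a finite dimensional space, and let $L$ be a nonempty affine subspace disjoint from $D$. There is a linear map $\lambda$ into some $\mathbb R^l$ which is lexicographically nonnegative on $D$ and lexicographically negative on $L$.*

*Proof.* After taking the quotient by the direction space of $L$, we have $L=\{b\}$ with $b\notin D$. Choose a nonzero linear functional $\lambda_1$ which is nonnegative on $D$ and satisfies $\lambda_1(b)\le0$. If $\lambda_1(b)<0$, we are done. Otherwise apply induction on the dimension to $b$ and $D\cap\ker\lambda_1$. Extend the resulting functionals linearly, and put $\lambda_1$ in front of them. □

## 3. The set of suitable weights

The weights with finite optimal value always form a convex set. The suitable ones have no such structure, even for convex unconstrained problems.

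**Theorem 1.** *Let $K_0$ be any proper cone.*

*i) If $f$ is continuous and $F$ is closed, then the suitable weights form an $F_\sigma$ subset of $B$.*

*ii) For every $F_\sigma$ set $W\subset B$ there is a $K_0$-convex map $f:V_0\times\mathbb R\to V_0$, with Lipschitz derivative, such that $\langle w,f\rangle$ is bounded below for every $w\in B$ and has an unconstrained minimizer exactly when $w\in W$.*

*Proof.* i) For each $j$, the set of weights having a minimizer of norm at most $j$ is closed, by compactness.

ii) Write $W$ as an increasing union of compact sets $W_j$, $j\ge1$. Let $d_j(a)=\min\{1,\operatorname{dist}(a,W_j)\}$, with $d_j=1$ if $W_j$ is empty. Define
$$\phi(u,y)=\sup_{j\ge1,\ a\in V_0}\Big[\,\|u\|^2-\|u-a\|^2+2^{-j}d_j(a)^2\max\{0,1-y/j\}\Big].$$
Each term is convex in $(u,y)$, and $\|u\|^2\le\phi(u,y)\le\|u\|^2+1+|y|$. For $y\ge0$ we have $\phi(u,y)\le\|u\|^2+2^{-y}$. Hence $\inf_y\phi(u,y)=\|u\|^2$.

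If $u\in W_i$, then $\phi(u,i)=\|u\|^2$. Indeed, the last summand vanishes for $j\le i$, while $d_j(a)\le\|u-a\|$ for $j>i$. If $u\notin W$, then taking $a=u$ and $j>y$ shows that $\phi(u,y)>\|u\|^2$ for all $y$. Consequently $\phi(u,y)-2\langle w,u\rangle$ has infimum $-\|w\|^2$, attained if and only if $w\in W$.

Let $\tilde\phi$ be the Moreau envelope of $\phi$. It is convex with Lipschitz gradient, and its conjugate is $\phi^*+\frac12\|\cdot\|^2$ (see [17], sections 16 and 31). The two conjugates are therefore finite at the same points and subdifferentiable at the same points. Thus $\tilde\phi(u,y)-2\langle w,u\rangle$ is also bounded below, and attains its infimum exactly for $w\in W$. Take $f(u,y)=\tilde\phi(u,y)e_0-2u$. □

This construction uses infinitely many data. From now on we consider problems with a finite description.

## 4. Simulation of circuits by vector minimization problems

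Let $\mathcal C$ be a family of proper cones in coordinate spaces. A *$\mathcal C$-constraint* has the form $Ax+b\in C$, where $A$ and $b$ are rational and $C\in\mathcal C\cup\{\mathbb R_+\}$. It holds *strictly* if $Ax+b\in\operatorname{int}(C)$.

A *linear $\mathcal C$-problem* is an instance of (P) with $K_0=\mathbb R^m_+$, a rational linear objective, and finitely many $\mathcal C$-constraints **satisfying Slater's condition**. We denote by $\mathrm{EX}(\mathcal C)$ the task of deciding whether such a problem has a solution. We write $\mathrm{EX}_m(\mathcal C)$ when the number $m$ of objectives is fixed. Complexity refers to the Turing model, and Slater's condition is a promise on the input.

**Definition 2.** *A* gate *over $\mathcal C$ is a Lipschitz function $\gamma:\mathbb R^d\to\mathbb R$, together with a finite system $\Sigma(a,y,s)$ of $\mathcal C$-constraints, such that for every $a\in\mathbb R^d$:*

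*(G1) $\gamma(a)$ is the least $y\in\mathbb R$ for which $\Sigma(a,y,s)$ holds with some vector $s$;*

*(G2) some $(y,s)$ satisfies $\Sigma(a,y,s)$ strictly.*

We need three kinds of gates.

a) The *maximum* $\max\{a_1,a_2\}$ is given by $y\ge a_1$, $y\ge a_2$. It also yields minima and absolute values.

b) For $C\in\mathcal C\cup\{\mathbb R_+\}$ and a rational $e\in\operatorname{int}(C)$, the *gauge* is
$$\gamma_{C,e}(a)=\min\{y:a+ye\in C\}=\max_{0\ne z\in C^*}\frac{-\langle z,a\rangle}{\langle z,e\rangle}.\tag{3}$$
It is positively homogeneous. It is nonpositive exactly on $C$ and negative exactly on $\operatorname{int}(C)$.

c) If $S^2_+\in\mathcal C$, the *truncated square* $\min_t\{t^2+2|a-t|\}$ is given by $(1,s_1,s_2)\in S^2_+$ and $y\ge s_2\pm2(a-s_1)$. It equals $a^2$ for $|a|\le1$.

Fix a finite list of gates. A *circuit* with input $u\in\mathbb R^k$ and $N\ge1$ nodes is a recursion
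$$Y_j(u)=\gamma_j\big(A_j(u,Y_1(u),\dots,Y_{j-1}(u))\big)\qquad(1\le j\le N),$$
where each $\gamma_j$ is a gate from the list, with system $\Sigma_j$, and each $A_j$ is a rational affine map. An *output* is a function $\Gamma(u)=\ell(u,Y(u))$, with $\ell$ rational and affine. Outputs need not be convex.

For $y\in\mathbb R^N$, write $A_j(u,y)$ for $A_j(u,y_1,\dots,y_{j-1})$, and put $h_j=\gamma_j\circ A_j$. We can compute in polynomial time an integer $M\ge1$ such that
$$|h_j(u,y)-h_j(u',y')|\le M\Big(\|u-u'\|_\infty+\sum_{i<j}|y_i-y_i'|\Big)\tag{4}$$
for all $j$ and all arguments. Define
$$\rho_j=(2M+1)^{N-j},\qquad q(u)=\langle\rho,Y(u)\rangle,\qquad\mu=N(2M+1)^N.$$

**Lemma 1.** *i) If $y_j\ge h_j(u,y)$ for all $j$, then $\langle\rho,y\rangle\ge q(u)+\|y-Y(u)\|_1$.*

*ii) The function $q$ is convex on $\mathbb R^k$, and all its subgradients $\xi$ satisfy $\|\xi\|_1\le\mu$.*

*Proof.* i) Let $\delta_j=y_j-Y_j(u)$. By (4), $\delta_j\ge-M\sum_{i<j}|\delta_i|$. Considering the two signs of $\delta_j$, we get
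$$\delta_j\ge|\delta_j|-2M\sum_{i<j}|\delta_i|.$$
Multiply by $\rho_j$ and add. The result follows because $\rho_i-2M\sum_{j>i}\rho_j=1$ for each $i$.

ii) By (G1) and (i), $q(u)$ is the minimum of $\langle\rho,y\rangle$ subject to the systems $\Sigma_j(A_j(u,y),y_j,s^j)$. These define a convex set in $(u,y,s)$, so $q$ is convex. Induction with (4) shows that $Y_j$ is Lipschitz for $\|\cdot\|_\infty$ with constant $M(M+1)^{j-1}$. Hence $q$ is Lipschitz with constant at most $\mu$. □

The next theorem is the basis of all our lower bounds.

**Theorem 2.** *Assume that $\mathcal C$ contains an adapted cone $C$. Given a circuit over $\mathcal C$ with $k\ge1$ inputs and outputs $\Gamma_0,\Gamma_1$, let*
$$S=\{u\in[-1,1]^k:\ \Gamma_0(u)\le0<\Gamma_1(u)\}.$$
*One can construct in polynomial time a linear $\mathcal C$-problem with $k+1$ objectives, having $u$ among its variables, such that:*

*i) every objective is bounded below on the feasible set;*

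*ii) the $u$-components of its solutions form exactly the set $S$;*

*iii) every solution minimizes a weighted sum with positive weights, and so is also a Pareto minimizer.*

*Apart from the systems of the gates, the problem has only linear inequalities and two constraints in $C$. One constraint in $C$ suffices if the condition on $\Gamma_1$ is omitted.*

*Proof.* Write $\Gamma_i(u)=\ell_i(u,Y(u))$. The variables are $u$, $y$, $s^1,\dots,s^N$, $c$ and $c'$. The constraints are
$$u\in[-1,1]^k,\qquad\Sigma_j(A_j(u,y),y_j,s^j)\quad(1\le j\le N),\tag{5}$$
$$c\in C,\qquad\ell_0(u,y)\le c_2,\tag{6}$$
$$c'\in C,\qquad c'_2\ge1,\qquad c'_1-\ell_1(u,y)\le c_2.\tag{7}$$
If there is no condition on $\Gamma_1$, delete $c'$ and (7). Abbreviate $v=\langle\rho,y\rangle+c_1$, set $\Lambda=(k+1)\mu$, and take the objectives
$$f_0=v-\Lambda\sum_{i=1}^ku_i,\qquad f_i=v+\Lambda u_i\quad(1\le i\le k).\tag{8}$$

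We first check Slater's condition. Take $u=0$, and choose the pairs $(y_j,s^j)$ one after another by (G2). By (A3), $\operatorname{int}(C)$ contains points with arbitrarily large second coordinate. We can therefore choose $c'$, and then $c$, so that (6) and (7) hold strictly.

By Lemma 1(i) and (A1), each feasible point satisfies
$$v\ge q(u),\quad\text{with equality if and only if } y=Y(u)\text{ and }c_1=0.\tag{9}$$
Since $u$ is bounded, this proves (i).

We claim that the solutions are exactly the feasible points with $v=q(u)$. Fix $u\in[-1,1]^k$ and $\varepsilon>0$. Take $y=Y(u)$, the vectors $s^j$ given by (G1), and any $c'\in C$ with $c_2'\ge1$. By (A3) there is $c\in C$ with $c_1\le\varepsilon$ and $c_2$ large enough for (6) and (7). This gives a feasible point with $v\le q(u)+\varepsilon$. Thus, at a feasible point with $v>q(u)$, we can lower $v$ while keeping $u$ fixed. All the objectives then decrease, so that point is not a solution.

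Now take a feasible point with $\bar v=q(\bar u)$, and let $\xi$ be a subgradient of $q$ at $\bar u$. Put
$$w_0=\frac{1}{k+1}\Big(1+\frac1\Lambda\sum_{j=1}^k\xi_j\Big),\qquad w_i=w_0-\frac{\xi_i}{\Lambda}\quad(1\le i\le k).$$
These numbers add up to $1$. They are positive, because Lemma 1(ii) gives $(k+1)\Lambda w_i\ge\Lambda-k\mu>0$ for $0\le i\le k$. By (8) and (9), every feasible point satisfies
$$\langle w,f\rangle=v-\langle\xi,u\rangle\ge q(u)-\langle\xi,u\rangle\ge\bar v-\langle\xi,\bar u\rangle.$$
This proves the claim, and also (iii).

It remains to determine for which $u$ equality can occur in (9). If it occurs, then $c_1=0$, so $c_2\le0$ by (A2). Hence (6) gives $\Gamma_0(u)\le0$, and (7) gives $\Gamma_1(u)\ge c_1'$. Moreover $c_1'>0$, by (A1), (A2) and $c_2'\ge1$. Thus $u\in S$. Conversely, for $u\in S$ take $y=Y(u)$, $s^j$ as in (G1), and $c=0$. By (A3) there is $c'\in C$ with $c_1'\le\Gamma_1(u)$ and $c_2'\ge1$. This point is feasible and has $v=q(u)$, which proves (ii). □

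The duality scheme of [5] does not detect whether $S$ is empty. In that scheme, $z=(z_0,\dots,z_p)$ is dual feasible if $z_0\in K_0\cap K_0^*$ and $z_i\in K_i^*$ for $i\ge1$. The dual objective $\Psi(z)$ is the set of weak Pareto minimal values of
$$\mathcal L(\cdot,z)=f(\cdot)+\Big(\sum_{i=1}^p\langle z_i,g_i(\cdot)\rangle\Big)z_0.$$
A dual feasible $\bar z$ solves the dual problem if there is $\bar v\in\Psi(\bar z)$ such that $\bar v\prec v$ fails for every dual feasible $z$ and every $v\in\Psi(z)$.

**Proposition 4.** *If the objectives of a linear $\mathcal C$-problem are bounded below on $F$, then its dual problem has a solution.*

*Proof.* Take $w\in B$ with positive entries, let $\beta=\inf_F\langle w,f\rangle$, and put $\bar z_0=e_0$. Scalar Lagrangian duality under Slater's condition gives $\bar z_i\in K_i^*$ such that $\langle w,\mathcal L(\cdot,\bar z)\rangle$ has infimum $\beta$ on $U$. This function is affine, so it is constant. Hence every value of $\mathcal L(\cdot,\bar z)$ belongs to $\Psi(\bar z)$.

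Let $x^j\in F$ be a minimizing sequence for $\langle w,f\rangle$. The vectors $f(x^j)$ are bounded, and we may assume that they converge to some $\bar v$. Since $\sum_i\langle\bar z_i,g_i(x^j)\rangle=\beta-\langle w,f(x^j)\rangle\to0$, also $\mathcal L(x^j,\bar z)\to\bar v$. The image of an affine map is closed, so $\bar v\in\Psi(\bar z)$. If $\bar v\prec v\in\Psi(z)$ with $z$ dual feasible, then $\mathcal L(x^j,z)\preceq f(x^j)\prec v$ for large $j$. This contradicts $v\in\Psi(z)$. □

## 5. Lower bounds for the existence problem

**Theorem 3.** *Let $C$ be a proper cone.*

*i) If $C$ is polyhedral and rational, then $\mathrm{EX}(\{C\})$ is solvable in polynomial time.*

*ii) If $C$ is not polyhedral and is written in adapted coordinates, then $\mathrm{EX}_2(\{C\})$ is NP-hard. This holds for instances with a single constraint in $C$ and objectives bounded below, in which suitability of any given rational weight can be tested in polynomial time.*

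*iii) Restricted to instances with a single constraint in $S^2_+$, both $\mathrm{EX}_2(\{S^2_+\})$ and $\mathrm{EX}(\{S^2_+\})$ are NP-complete.*

*Proof.* i) Rewrite the constraints as linear inequalities. A feasible linear program has a solution if and only if its dual is feasible. So a suitable weight exists if and only if the linear system given by (1), $w\in B$ and $z\ge0$ is feasible.

ii) We reduce from 3-SAT. Given a formula in variables $X_1,\dots,X_n$, use one input $u$ and set
$$t_1=u,\qquad t_{j+1}=4|t_j|-3.$$
Associate the number $\frac12-t_j$ with the literal $X_j$, and $\frac12+t_j$ with its negation. For each clause take the minimum of the numbers of its literals, and let $\Gamma_0(u)$ be the maximum of these minima. This is an output of a circuit of polynomial size with maximum gates only.

If $\Gamma_0(u)\le0$, then declaring $X_j$ true exactly when $t_j>0$ satisfies the formula. Conversely, $t\mapsto4|t|-3$ maps each of $[\frac12,1]$ and $[-1,-\frac12]$ onto $[-1,1]$. Given a satisfying assignment, we can therefore choose $t_n,t_{n-1},\dots,t_1$ consistently with the recursion, with $t_j$ in the first interval if $X_j$ is true and in the second otherwise. Then $\Gamma_0(t_1)\le0$.

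Theorem 2, with $k=1$ and without $\Gamma_1$, now gives the reduction. Here (5) consists of linear inequalities. For a weight $w$ we have $\langle w,f\rangle=\langle\rho,y\rangle-\xi u+c_1$, where $\xi=\Lambda(w_0-w_1)$. By (A1) and (A3), its infimum is the value of the linear program
$$\min\ \langle\rho,y\rangle-\xi u\qquad\text{s.t. (5)}.$$
By (A2), this infimum is attained if and only if the linear program has a solution with $\ell_0(u,y)\le0$. Two linear programs therefore decide whether $w$ is suitable.

iii) Only membership in NP remains, and we use Proposition 1(iii). For each scalar constraint, guess which of $z_i$ and $g_i(x)$ vanishes. The linear conditions in (1), (2) and $w\in B$ then define a rational polyhedron $\Pi$ in $(x,w,z)$. The other conditions involve only six affine functions on $\Pi$: the entries of the matrix constraint and of its multiplier.

The polyhedron $\Pi$ is generated by points and recession directions of polynomial size ([18], Theorem 10.2). By Carathéodory's theorem, any attainable value of the six functions is reached by a convex combination of at most seven of these points plus a nonnegative combination of at most six of these directions. Guess them, and verify that they are points and recession directions of $\Pi$. What remains is an existential sentence over the reals with at most thirteen variables and bounded degree. It can be decided in polynomial time [15]. □

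In particular, unless P = NP, no polynomial time method returns a suitable rational weight whenever one of the instances in (ii) has a solution.

With more objectives, a convex problem can express arbitrary Boolean combinations of cone constraints. Let $\exists(C)$ be the task of deciding sentences $\exists x\in\mathbb R^n\ \Phi(x)$, where $\Phi$ is a Boolean formula whose atoms are $\{C\}$-constraints, each either strict or nonstrict. As usual, $\exists\mathbb R$ denotes the class of problems reducible in polynomial time to the existential theory of the ordered field of reals.

**Theorem 4.** *i) For every adapted cone $C$, $\exists(C)$ reduces in polynomial time to $\mathrm{EX}(\{C\})$. A sentence with $n$ variables gives a problem with $n+3$ objectives, all bounded below.*

*ii) $\mathrm{EX}(\{S^2_+\})$ is $\exists\mathbb R$-complete. So is the existence problem with semidefinite constraints of arbitrary orders.*

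*iii) $\mathrm{EX}(\{C_{\exp}\})$ is polynomially equivalent to the existential theory of $(\mathbb R,+,\cdot,<,\exp)$.*

*Proof.* i) Replace each expression $Ax+b$ in $\Phi$ by $Ax+x_0b$, and add the conjunct $x_0>0$. This preserves satisfiability. Push all negations to the atoms. By (3), every literal now reads $\alpha\le0$ or $\alpha<0$, where $\alpha$ is plus or minus a gauge of a linear function of $(x,x_0)$.

Introduce a variable $\delta$, and replace each literal $\alpha<0$ by $\alpha+\delta\le0$. The formula is monotone in its finitely many literals. So the old formula holds at $(x,x_0)$ if and only if the new one holds there for some $\delta>0$. Replace each literal by its left hand side, conjunctions by maxima, and disjunctions by minima. We obtain a circuit output $\Gamma_0(x,x_0,\delta)$ which is nonpositive exactly where the new formula holds.

Put $\Gamma_1=\delta$. Both outputs are positively homogeneous. Hence the sentence is true if and only if $\Gamma_0\le0<\Gamma_1$ somewhere in $[-1,1]^{n+2}$. Apply Theorem 2.

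ii) By introducing variables for subterms and using $4ab=(a+b)^2-(a-b)^2$, any existential sentence over the reals can be rewritten with linear atoms and atoms $b=a^2$. The latter says that $(1,a,b)$ belongs to $S^2_+$ but not to its interior. Hardness follows from (i). For membership, Proposition 1(iii) is an existential sentence of polynomial size, once each positive semidefinite matrix is written as $GG^t$.

iii) The relation $b=\exp(a)$ says that $(1,a,b)$ belongs to $C_{\exp}$ but not to its interior. Also, $b=a^2$ holds if and only if either $a=b=0$, or $a=\pm\exp(t)$ and $b=\exp(2t)$ for some $t$. So (i) gives one reduction.

For the other, membership in $C_{\exp}$ is existentially definable with the exponential. A direct computation shows that $z\in C_{\exp}^*$ if and only if $(-z_2,\,z_2-z_1,\,z_3)\in C_{\exp}$. Thus Proposition 1(iii) is a sentence of the required kind. □

For comparison, consider one objective $\langle a,x\rangle$, and collect the constraints as $Ax+b\in D$, with $D$ a product of cones. Then Proposition 1(iii) becomes
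$$Ax+b\in D,\qquad z\in D^*,\qquad A^tz=a,\qquad\langle a,x\rangle+\langle b,z\rangle=0.\tag{10}$$
This is a convex system. In the semidefinite case, Ramana's duality theory [14] places both its feasibility and its infeasibility in $\exists\mathbb R$. So (ii) fails for one objective, unless $\exists\mathbb R$ is closed under complements. The theory in (iii) was proved decidable in [9] assuming Schanuel's conjecture.

## 6. An undecidable example

Let $C_{\mathbb Z}\subset S^2_+$ be the convex cone generated by
$$(0,0,1)\qquad\text{and}\qquad(1,n,n^2)\quad(n\in\mathbb Z).$$
Scaled to the plane $c_1+c_3=1$, these generators form a compact set. They span $\mathbb R^3$, so $C_{\mathbb Z}$ is proper.

**Lemma 2.** *i) $C_{\mathbb Z}^*$ is generated by $(1,0,0)$ and the vectors $z^n=(n(n+1),-2n-1,1)$, $n\in\mathbb Z$. Thus it is the image of $C_{\mathbb Z}$ under $c\mapsto(c_2+c_3,\,-c_1-2c_2,\,c_1)$.*

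*ii) For $\alpha,\beta\in\mathbb R$, let $\theta_1,\theta_2,\theta_3$ be the gauges of $C_{\mathbb Z}$ at $(\beta^2,\alpha\beta,\alpha^2)$ with respect to $(1,0,1)$, $(1,1,2)$ and $(1,0,2)$. If $\beta=0$ or $\alpha/\beta\in\mathbb Z$, all three vanish. Otherwise $\theta_2(\theta_1-\theta_3)\ne0$ and*
$$\Big\lfloor\frac\alpha\beta\Big\rfloor=\frac{\theta_3(\theta_2-\theta_1)}{2\theta_2(\theta_1-\theta_3)}.\tag{11}$$

*Proof.* i) The dual cone consists of the polynomials $z_1+z_2t+z_3t^2$ which are nonnegative on $\mathbb Z$. It contains $z^n$, which corresponds to $(t-n)(t-n-1)$. A member with $z_3=0$ is a nonnegative constant. Otherwise normalize $z_3=1$, and choose $n$ with $2n-1\le-z_2\le2n+1$. Some convex combination of $z^{n-1}$ and $z^n$ differs from the given polynomial by a constant. This combination vanishes at $n$, so the constant to be added is nonnegative.

ii) The inner products of $z^n$ with the three given vectors are
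$$d_1=n^2+n+1,\qquad d_2=n^2-n+1,\qquad d_3=n^2+n+2.$$
They are positive, as are the first coordinates of those vectors. By (i), the vectors are interior to $C_{\mathbb Z}$.

If $\beta=0$ or $\alpha/\beta\in\mathbb Z$, then $(\beta^2,\alpha\beta,\alpha^2)$ lies on the boundary of $C_{\mathbb Z}$, so the gauges vanish. Otherwise put $t=\alpha/\beta$ and $n=\lfloor t\rfloor$. The only generator of $C_{\mathbb Z}^*$ which is negative at this point is $z^n$. By (3),
$$\theta_i=\beta^2(t-n)(n+1-t)/d_i>0.$$
Since $d_1-d_2=2n$ and $d_3-d_1=1$, formula (11) follows. □

**Theorem 5.** *Let $\mathcal C=\{S^2_+,C_{\mathbb Z}\}$.*

*i) $\mathrm{EX}_1(\mathcal C)$ is decidable. Hence, for every linear $\mathcal C$-problem, one can decide whether a given rational weight is suitable.*

*ii) $\mathrm{EX}_2(\mathcal C)$ is undecidable. This holds for instances whose objectives are bounded below and whose numbers of variables and constraints are fixed.*

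*Proof.* i) Each of $\mathbb R_+$, $S^2_+$ and $C_{\mathbb Z}$ is mapped onto its dual by a rational linear isomorphism. By (10), it suffices to decide whether a nonempty rational affine subspace $L$ meets a product $D$ of such cones.

For $r=1,2,\dots$ define cones $D_r\subset D\subset D^r$ by changing each factor $C_{\mathbb Z}$. For $D_r$, keep only $(0,0,1)$ and the generators with $|n|\le r$. For $D^r$, add the generators $(1,t,t^2)$ for all real $t$ with $|t|\ge r$. By Carathéodory's theorem, both cones have explicit first order descriptions over the ordered field of reals. Whether they meet $L$ is therefore decidable, by Tarski's theorem (see [15]).

Search for an $r$ such that $L\cap D_r\ne\emptyset$ or $L\cap D^r=\emptyset$. Either outcome settles the question, so we need only show that the search stops. This is clear if $L$ meets $D$, because $D=\bigcup_rD_r$.

Otherwise take $\lambda$ from Proposition 3. On a factor $C_{\mathbb Z}$, the components of $\lambda(1,t,t^2)$ are polynomials in $t$. For large $r$, each has constant sign on $[r,\infty)$ and on $(-\infty,-r]$. Lexicographic nonnegativity at the integers thus extends to all $|t|\ge r$. Lexicographically nonnegative vectors form a convex cone, so for large $r$ the map $\lambda$ is lexicographically nonnegative on $D^r$. Hence $L\cap D^r=\emptyset$.

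ii) Consider circuits with one input $u\in[-1,1]$, using truncated squares and the three gauges of Lemma 2. From the Lipschitz constants we can compute a bound on $[-1,1]$ for any output. After rescaling, the truncated square gives its exact square there. Thus, as functions on $[-1,1]$, outputs are effectively closed under sums and products.

Call *expression* a term built from $u$ and rational constants by the four arithmetic operations and $\lfloor\cdot\rfloor$. We regard it as undefined at $u$ if it involves a division by zero or the floor of an integer. We claim that for each expression $E$ one can construct outputs $\alpha,\beta$ such that, on $[-1,1]$,
$$E(u)\text{ is defined if and only if }\beta(u)\ne0,\text{ and then }E(u)=\alpha(u)/\beta(u).\tag{12}$$

The proof is by induction. For $u$ and for constants take $\beta=1$. Given pairs $(\alpha,\beta)$ and $(\alpha',\beta')$, use
$$(\alpha\beta'\pm\alpha'\beta,\ \beta\beta'),\qquad(\alpha\alpha',\ \beta\beta'),\qquad(\alpha\beta'^2,\ \beta\beta'\alpha')$$
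for the sum or difference, the product and the quotient. For the floor use the numerator and denominator in (11). Lemma 2(ii) shows that (12) is preserved, and the claim follows.

By the theorem of Davis, Putnam, Robinson and Matiyasevich [10], there is an integer polynomial $Q(a,X_1,\dots,X_l)$ for which it is undecidable, given $a\in\mathbb N$, whether $Q(a,\cdot)$ has a zero in positive integers. We read the unknowns from the continued fraction of $u$, through the expressions
$$t_0=u,\qquad n_j=\lfloor1/t_{j-1}\rfloor,\qquad t_j=1/t_{j-1}-n_j\qquad(1\le j\le l).$$
For $u\in[0,1]$, each $n_j$ which is defined is a positive integer. Every tuple of positive integers occurs: set $t_l=\frac12$ and $t_{j-1}=1/(n_j+t_j)$.

Let $(\alpha,\beta)$ represent $E=1-Q(a,n_1,\dots,n_l)^2$ as in (12), and put $\Gamma_0=-u$ and $\Gamma_1=\alpha\beta$. Then $\Gamma_0(u)\le0<\Gamma_1(u)$ holds exactly when $u\ge0$, $E(u)$ is defined, and $Q(a,n_1,\dots,n_l)=0$. Theorem 2, with $k=1$ and $C=S^2_+$, gives a problem with two objectives which has a solution if and only if $Q(a,\cdot)$ has a zero in positive integers. The parameter $a$ affects only the coefficients of the circuit, so the numbers of variables and constraints are fixed. □

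## 7. Final Remarks

Our lower bounds concern exact solutions, and they rest on unattained infima. They say nothing against computing approximate solutions, and the hard instances are not coercive. In Theorem 2, the closure of $f(F)+K_0$ depends on the nodes of the circuit but not on its outputs. So no criterion which sees only this closure, its recession cone or the optimal values of the scalar problems can separate the solvable instances from the others. Proposition 4 shows likewise that solvability of the dual problem of [5] does not imply solvability of (P). By Theorem 5, it can be undecidable whether this converse of strong duality holds for a given instance.

Two questions remain open. First, Theorem 4(ii) uses an unbounded number of objectives. For a fixed number $m\ge2$ we only know that the semidefinite existence problem is NP-hard and belongs to $\exists\mathbb R$. Second, the change of coordinates in Proposition 2 may be irrational. We do not know whether Theorem 3(ii) holds for every nonpolyhedral proper cone in its original coordinates.

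## References

[1] Ahmadi, A.A., Zhang, J. On the complexity of testing attainment of the optimal value in nonlinear optimization. *Mathematical Programming* **184** (2020) 221–241.

[2] Disser, Y., Skutella, M. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms* **15** (2019), article 5.

[3] Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R. The complexity of computing KKT solutions of quadratic programs. In *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

[4] Fülöp, J. On the equivalency between a linear bilevel programming problem and linear optimization over the efficient set. Working Paper 93-1, Computer and Automation Institute, Hungarian Academy of Sciences (1993).

[5] Graña Drummond, L.M., Iusem, A.N., Svaiter, B.F. On first order optimality conditions for vector optimization. Preprint (May 21, 2001).

[6] Graña Drummond, L.M., Maculan, N., Svaiter, B.F. On the choice of parameters for the weighting method in vector optimization. *Mathematical Programming* **111** (2008) 201–216.

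[7] Hartman, P. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics* **9** (1959) 707–713.

[8] Löhne, A., Weißing, B. Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming. *Mathematical Methods of Operations Research* **84** (2016) 411–426.

[9] Macintyre, A., Wilkie, A.J. On the decidability of the real exponential field. In *Kreiseliana* (P. Odifreddi, editor). A K Peters, Wellesley (1996) 441–467.

[10] Matiyasevich, Yu.V. *Hilbert's Tenth Problem*. MIT Press, Cambridge (1993).

[11] Mirkil, H. New characterizations of polyhedral cones. *Canadian Journal of Mathematics* **9** (1957) 1–4.

[12] Netzer, T. On semidefinite representations of non-closed sets. *Linear Algebra and its Applications* **432** (2010) 3072–3078.

[13] Pardalos, P.M., Vavasis, S.A. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* **1** (1991) 15–22.

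[14] Ramana, M.V. An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming* **77** (1997) 129–162.

[15] Renegar, J. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation* **13** (1992) 255–299.

[16] Richardson, D. Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic* **33** (1968) 514–520.

[17] Rockafellar, R.T. *Convex Analysis*. Princeton University Press, Princeton (1970).

[18] Schrijver, A. *Theory of Linear and Integer Programming*. John Wiley, Chichester (1986).

[19] Ulus, F. Tractability of convex vector optimization problems in the sense of polyhedral approximations. *Journal of Global Optimization* **72** (2018) 731–742.
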